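\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\pmi}{\operatorname{PMI}}

\title{Provable learning of Noisy-or Networks\\ without Tensor Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The single-layer noisy-or network is a basic nonlinear latent variable
model. Arora, Ge, Ma and Risteski proved that a random network of this kind
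can be learned in polynomial time, up to a small systematic error. Their
proof combines relative perturbation bounds for matrices, a robust
whitening procedure, robust tensor decomposition and matrix concentration.

We give an elementary proof, with a different algorithm and no linear
algebra. The pointwise mutual information of a set of observed variables
depends only on the hidden variables adjacent to all of them. Once sets of
logarithmic size are allowed, a polynomially long list contains sets that
isolate each hidden variable, and a weight can be read off as a ratio of
two such quantities. The proof needs one power series, a coordinatewise
comparison test, a contraction and scalar tail bounds. It also gives more:
the systematic error disappears, and every weight is recovered to any
accuracy $\eps$ at a cost polynomial in $1/\eps$.
\end{abstract}

\section{Introduction}\label{s:intro}

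A latent variable model explains correlations in data by causes that are
never observed. Many algorithms that provably learn such models factor a
matrix or tensor of moments. This works best when the causes act linearly,
because the moments then have low rank. For a nonlinear model the rank is
only approximately low, and most of the analysis goes into controlling the
difference. This paper shows that for random noisy-or networks the
factorization can be avoided altogether.

A \emph{single-layer noisy-or network} has $m$ hidden bits $d_1,\dots,d_m$,
called diseases, and $n$ observed bits $s_1,\dots,s_n$, called symptoms.
Each disease is present independently with probability $\rho$. Given $d$,
the symptoms are independent, and
\[
\Pr[s_i=0\mid d]=\exp\Big(-\sum_{k=1}^m W_{ik}d_k\Big)
\]
for a nonnegative matrix $W\in\R^{n\times m}$. The task is to estimate $W$,
up to the order of its columns, from independent samples of $s$. The
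vocabulary comes from the diagnostic network QMR-DT; see \cite{HS13}.

Early algorithms restrict the graph. Kearns and Mansour \cite{KM98} bound
the number of diseases affecting a symptom. Halpern and Sontag \cite{HS13},
for a known graph, and Jernite, Halpern and Sontag \cite{JHS13}, for an
unknown one, rely on \emph{singly coupled} triples and quartets: one disease
affects all the symptoms in the set, and no other disease affects two of
them. Arora, Ge, Ma and Risteski \cite{AGMR} handled random networks, which
can be far too dense for such sets to exist. In their model the entries of
$W$ are independent, and
\[
W_{ik}=\begin{cases}0&\text{with probability }1-p,\\
\text{a draw from }\cD&\text{with probability }p.\end{cases}
\]
Here $p\le1/3$, and for constants $\nu_l,\nu_u>0$ the distribution $\cD$ is
supported on $[0,\nu_u]$ and satisfies
\begin{equation}\label{eq:D}
\E_{w\sim\cD}\big[\exp(-w^2)\big]\le1-\nu_l .
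\end{equation}
Their main theorem \cite[Theorems 1.1 and 3.1]{AGMR} says that if
$\rho pm$ is below a small constant, then every column of $W$ can be found
in polynomial time with relative $\ell_2$ error
$\widetilde O(\rho\sqrt{mp})$. They decompose a third-order tensor of
pointwise mutual information (PMI), extending a robust algorithm of Ma, Shi
and Steurer \cite{MSS16}. We know of no other proof; the account in
\cite[Section 4.4]{JGKA19} follows the same route.

\paragraph{Our algorithm and analysis.}
We keep PMI, but apply it to sets of about $\log m/\log(1/p)$ symptoms. At
this size a set of symptoms of one disease has a good chance of having no
other common cause. Its PMI then involves just one column of $W$, and there
is nothing to decompose.

\begin{theorem}[Informal version of Theorem~\ref{thm:random}]
In the setting of \cite{AGMR}, every entry of $W$ can be recovered to within
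$\eps$ using $\poly(n,1/\rho,1/\eps)$ samples and time. In particular,
relative error $O(\rho\sqrt{mp})$ in each column is achievable in
polynomial time.
\end{theorem}

Several ingredients are borrowed. The product formula for the probability
that given symptoms are absent is Heckerman's \cite{Hec90}. The power series
for PMI appears, for pairs and triples, in \cite[Appendix A]{AGMR}.
Isolating one cause by a small set is the idea of \cite{HS13,JHS13}, and of
\cite{AGM14} in dictionary learning. The plan of listing small
``signature'' sets, discarding the false ones and refining the result is
that of Arora, Bhaskara, Ge and Ma \cite{ABGM14}, who use it for a linear
model in quasipolynomial time. Inclusion--exclusion on logarithms of
moments is also used to isolate error mechanisms in quantum error
correction; see, for example, \cite{YZ26}. What we add is that PMI stays
under control up to the order needed for isolation, a short test for false
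sets, and a short way to remove the bias. The only outside results used in
the proof are the scalar inequalities of Markov, Chebyshev and
Chernoff--Hoeffding.

\section{Preliminaries and overview}\label{s:overview}

Logarithms are natural, and constants in $O(\cdot)$ may depend on $\nu_l$
and $\nu_u$. Running time counts operations on real numbers. Put
\[
F_{ik}=1-\exp(-W_{ik}),\qquad \lambda=\frac{\rho}{1-\rho},
\]
and write $F_k$ and $W_k$ for the $k$th columns. Disease $k$ is a
\emph{parent} of symptom $i$ if $F_{ik}>0$. We abbreviate $S\cup\{j\}$ to
$S+j$.

Let $P(U)$ be the probability that all symptoms in $U\subseteq[n]$ are
absent. For nonempty $S\subseteq[n]$ define
\begin{equation}\label{eq:K}
\pmi(S)=\sum_{U\subseteq S}(-1)^{|U|}\log P(U),\qquad
K(S)=\pmi(S)/\lambda .
\end{equation}
For $|S|=2,3$, the numbers $\pmi(S)$ are the entries of the matrix and
tensor of \cite{AGMR}.

\subsection{The algorithm in brief}

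The algorithm rests on one formula, proved in Appendix~\ref{s:pmi} by
expanding a logarithm.

\begin{proposition}\label{prop:pmi}
Let $r\ge1$ be an integer with $3^r\rho\le1/40$, and let
$1\le|S|\le r+1$. Then
\[
K(S)=\sum_{k=1}^m h_S(F_k)\prod_{i\in S}F_{ik},
\qquad\text{where}\qquad
h_S(x)=\sum_{l\ge1}\frac{(-\lambda)^{l-1}}{l}
\prod_{i\in S}\sum_{a=0}^{l-1}(1-x_i)^a .
\]
For all $x,x'\in[0,1]^n$ we have $|h_S(x)-1|\le0.1$ and
$|h_S(x)-h_S(x')|\le0.1\,\|x-x'\|_\infty$.
\end{proposition}

So each disease contributes a nonnegative amount to $K(S)$, and the amount
is zero unless the disease is a parent of all of $S$. Suppose $|S|=r$ and
$K(S)>0$, and let $\pi^S_k$ be the fraction of $K(S)$ contributed by disease
$k$. Then $\pi^S$ is a probability vector, and for $j\notin S$,
\begin{equation}\label{eq:ratio}
\frac{K(S+j)}{K(S)}=\sum_{k=1}^m\pi^S_k\,F_{jk}\,g_{S,j}(F_k),
\qquad\text{where}\qquad
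g_{S,j}=\frac{h_{S+j}}{h_S}\in\Big[\frac9{11},\frac{11}9\Big].
\end{equation}
If $k$ is the only common parent of $S$, these ratios are the entries of
$F_k$, up to the factors $g_{S,j}(F_k)$. Three difficulties remain.

\medskip\noindent\emph{Difficulty 1:} We need a short list that contains
such sets for every disease. Take the least $r$ with $mp^r\le1/2$. Then $r$
children of one disease have a second common parent with probability at
most $1/2$. A block of $O(r/p)$ symptoms is likely to contain $r$ children
of a given disease, and it has only $O(1/p)^r=\poly(m/p)$ subsets of size
$r$. Moreover $3^r=O(1+mp)$, so the hypothesis that $\rho pm$ is small is
just what Proposition~\ref{prop:pmi} requires. See Appendix~\ref{s:random}.

\medskip\noindent\emph{Difficulty 2:} Other sets on the list give mixtures
of columns. A mixture is coordinatewise at least $1/m$ times one of its
ingredients. A single column dominates no positive multiple of another
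column, since it vanishes somewhere that the other does not. We therefore
keep the sets that are minimal under domination. See Section~\ref{s:sort}.

\medskip\noindent\emph{Difficulty 3:} The factors $g_{S,j}(F_k)$ are a
systematic error. But they are known, slowly varying functions of the very
column being estimated. We evaluate them at the current estimate, divide,
and repeat. See Section~\ref{s:bias}.

\section{Main Algorithm and Results}\label{s:main}

Algorithm~\ref{alg:main} carries out this plan. It uses a set
$B\subseteq[n]$ of symptoms reserved for comparisons, a list $\cL$ of
$r$-element subsets of $[n]\setminus B$, and a threshold $\alpha\in(0,1]$.
For the random model these are fixed in Appendix~\ref{s:random} and do not
depend on $W$. Given a target accuracy $\eps\in(0,1]$, set
\begin{equation}\label{eq:params}
M=\frac{26m^2}{\alpha},\qquad \delta=\frac{\eps\,e^{-\nu_u}}{13M^2}.
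\end{equation}

\begin{algorithm}[ht]
\caption{Learning a noisy-or network from ratios of PMI}\label{alg:main}
\textbf{Inputs:} $N$ samples, the numbers $m,\rho,\nu_u,\alpha,\eps$, the
set $B$ and the list $\cL$.

\textbf{Output:} An estimate $\wh W$.
\begin{enumerate}
\item Define $\wh K$ by \eqref{eq:K}, with empirical frequencies in place of
$P$. Call $S\in\cL$ \emph{live} if $\wh K(S)\ge\alpha^r/2$. For each live
$S$ and each $j\notin S$, compute $y^S_j=\wh K(S+j)/\wh K(S)$.
\item For live $S$ and $T$, say that $S$ \emph{covers} $T$ if
\[ y^T_j\le4m\,(y^S_j+2\delta)\quad\text{for all }j\in B. \]
Call $S$ \emph{minimal} if every set that $S$ covers also covers $S$. Join
two minimal sets if they cover each other, and call the connected
components \emph{groups}.
\item For each group, choose for every $j\in[n]$ a member $S_j$ with
$j\notin S_j$. Starting from $x=0\in\R^n$, repeat
$\lceil\log_2(1/\delta)\rceil$ times the simultaneous update
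\[ x_j\leftarrow y^{S_j}_j\big/g_{S_j,j}(x),
\quad\text{clipped to }[0,1-e^{-\nu_u}]. \]
Output $\big(-\log(1-x_j)\big)_{j\in[n]}$ as a column of $\wh W$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Main theorem, random weights]\label{thm:random}
Fix $\nu_l,\nu_u$. Let $c=10^{-3}$ and let $C=C(\nu_l)$ be large enough.
Draw $W$ from the model of Section~\ref{s:intro}, where $\rho pm\le c$ and
\begin{equation}\label{eq:standing}
m\le n,\qquad \rho\le c,\qquad np\ge C\log n .
\end{equation}
For any $\eps\in(0,1]$, Algorithm~\ref{alg:main} uses
$\poly(n,1/\rho,1/\eps)$ samples and time, and with probability at least
$1-5/n$ its output satisfies $|\wh W_{ik}-W_{ik}|\le\eps$ for all $i,k$,
after a permutation of the columns. In particular, with
$\eps=\rho p\sqrt m$ it uses $\poly(n,1/p,1/\rho)$ samples and time, and
\[
\|\wh W_k-W_k\|_2\le\eta\sqrt{pn}\quad\text{for all }k\in[m],
\qquad \eta=\rho\sqrt{mp}.
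\]
\end{theorem}

The last bound is that of \cite[Theorem 3.1]{AGMR}, without its logarithmic
factors. The conditions \eqref{eq:standing} do not appear in the statement
of that theorem, but its proof uses stronger ones. It assumes
$\rho=o(1/\log n)$ in Proposition B.4 and $n=\Omega(m\log^2m)$ in
Section C.1. Its Lemma B.1 places eigenvalues between $\Omega(np)$ and
$O(mnp^2)$, which forces $mp=\Omega(1)$, and hence
$np=\Omega(n/m)=\Omega(\log^2n)$. Some lower bound on $np$ is unavoidable.
When $m=n=1/p$, there are pairs of diseases with the same single child, and
the data determine only one function of their two weights.

The randomness of $W$ is used only to check three simple conditions.

\begin{definition}[Signature]
A set $S$ is a \emph{signature} of disease $k$ if $F_{ik}\ge\alpha$ for all
$i\in S$, and no other disease is a parent of every symptom in $S$.
\end{definition}

Unlike a singly coupled set, a signature may share all but one of its
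symptoms with each of the other diseases. The conditions are as follows,
where $\beta\in(0,1]$.
\begin{enumerate}
\item Every disease has two disjoint signatures in $\cL$.
\item For all $k\ne k'$ there is $j\in B$ with $F_{jk}=0$ and
$F_{jk'}\ge\alpha$.
\item $3^r\rho\le1/40$, and $P(U)\ge\beta$ whenever $|U|\le r+1$.
\end{enumerate}

\begin{theorem}[Deterministic weights]\label{thm:det}
Suppose $W\in[0,\nu_u]^{n\times m}$ satisfies Conditions 1--3, and
\begin{equation}\label{eq:N}
N\ge\xi^{-2}\log\big(2^{r+2}n^2|\cL|\big),\qquad\text{where}\quad
\xi=\beta\rho\delta(\alpha/2)^r/24 .
\end{equation}
With probability at least $1-1/n$, Algorithm~\ref{alg:main} recovers every
entry of $W$ to within $\eps$, up to a permutation of the columns, in time
$\poly(N,n,|\cL|)$.
\end{theorem}

There is also a deterministic variant in \cite[Theorem 3.3]{AGMR}, with
spectral hypotheses. It is a different statement from
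Theorem~\ref{thm:det}, and we do not reprove it.
Appendix~\ref{s:spectral} shows that as printed it needs a further
hypothesis.

Call the sample \emph{good} if every signature in $\cL$ is live, and every
live $S$ satisfies
\begin{equation}\label{eq:good}
K(S)>0\qquad\text{and}\qquad
\Big|\,y^S_j-\frac{K(S+j)}{K(S)}\Big|\le\delta\quad\text{for all }j\notin S.
\end{equation}
Appendix~\ref{s:sample} checks that this holds with high probability. The
next two sections analyze Steps 2 and 3, assuming Conditions 1--3 and a good
sample. Appendix~\ref{s:final} puts the pieces together.

\section{Sorting the Sets by Disease}\label{s:sort}

We first translate covering into statements about the vectors $\pi^S$. Note
that a signature $S$ of $k$ has $\pi^S_k=1$.

\begin{lemma}\label{lem:cover}
Let $S$ and $T$ be live, and let $k\in[m]$.
\begin{enumerate}
\item[(a)] If $\pi^S_k\ge1/m$ and $T$ is a signature of $k$, then $S$ covers
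$T$.
\item[(b)] If $S$ covers $T$, then $1-\pi^T_k\le M(1-\pi^S_k+\delta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^S=\sum_{k'}\pi^S_{k'}F_{k'}$. By \eqref{eq:ratio} and
\eqref{eq:good}, for all $j\in B$,
\[
\tfrac12z^S_j-\delta\le y^S_j\le2z^S_j+\delta,
\]
and likewise for $T$. In case (a) we have $z^T_j=F_{jk}\le mz^S_j$, so
\[
y^T_j\le2mz^S_j+\delta\le4m(y^S_j+\delta)+\delta\le4m(y^S_j+2\delta).
\]
For (b), fix $k'\ne k$ and take $j$ from Condition 2. Then
$z^T_j\ge\alpha\pi^T_{k'}$ and $z^S_j\le1-\pi^S_k$. Hence
\[
\alpha\pi^T_{k'}\le2y^T_j+2\delta\le8m(y^S_j+2\delta)+2\delta
\le8m(2z^S_j+3\delta)+2\delta\le26m(1-\pi^S_k+\delta).
\]
Summing over $k'\ne k$ gives (b).
\end{proof}

Call a live set \emph{$k$-pure} if $1-\pi^S_k\le M\delta$. Since
$M\delta<1/2$, a set is $k$-pure for at most one $k$, and then $\pi^S_k$ is
the largest entry of $\pi^S$, so that $\pi^S_k\ge1/m$.

\begin{proposition}\label{prop:groups}
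Step 2 produces exactly one group for each disease $k$. It consists of
$k$-pure sets and contains every signature of $k$ in $\cL$.
\end{proposition}

\begin{proof}
\emph{Signatures are minimal.} If a signature $S$ of $k$ covers $T$, then
$T$ is $k$-pure by (b), and so $T$ covers $S$ by (a).

\emph{Minimal sets are pure.} Let $S$ be minimal, and choose $k$ with
$\pi^S_k\ge1/m$. By (a), $S$ covers a signature $T$ of $k$. By minimality
$T$ covers $S$, so $S$ is $k$-pure by (b).

\emph{Groups correspond to diseases.} By (a) and minimality, a minimal
$k$-pure set is joined to every signature of $k$. So all these sets lie in
one group. If a $k$-pure set covers $T$, then (b) gives
$1-\pi^T_k\le2M^2\delta<1/2$, so $T$ is not pure for any other disease.
Thus the group contains nothing else.
\end{proof}

\section{Removing the Systematic Error}\label{s:bias}

It remains to see that the update in Step 3 is a contraction which nearly
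fixes the true column.

\begin{proposition}\label{prop:bias}
On the group of disease $k$, Step 3 outputs a vector within $\eps$ of $W_k$
in every coordinate.
\end{proposition}

\begin{proof}
The group contains two disjoint sets, so the sets $S_j$ exist. Write
$y_j=y_j^{S_j}$ and $g_j=g_{S_j,j}$. Formula \eqref{eq:ratio} is an average
of numbers in $[0,2]$, with weight at least $1-M\delta$ on disease $k$.
Together with \eqref{eq:good}, this gives
\[
|y_j-F_{jk}\,g_j(F_k)|\le2M\delta+\delta\le3M\delta .
\]
By Proposition~\ref{prop:pmi}, the function $1/g_j=h_{S_j}/h_{S_j+j}$ is at
most $11/9$, and its Lipschitz constant in the $\ell_\infty$ norm is at most
$0.1/0.9+1.1\cdot0.1/0.9^2<1/4$. So for $x\in[0,1]^n$,
\begin{align*}
\Big|\frac{y_j}{g_j(x)}-F_{jk}\Big|
&\le\frac{|y_j-F_{jk}\,g_j(F_k)|}{g_j(x)}
+F_{jk}\,g_j(F_k)\,\Big|\frac1{g_j(x)}-\frac1{g_j(F_k)}\Big|\\
&\le4M\delta+\tfrac12\|x-F_k\|_\infty .
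\end{align*}
The series defining $g_j$ converge geometrically (Appendix~\ref{s:pmi}), so
$O(\log(1/\delta))$ terms give the update to within $\delta$. Clipping
cannot increase the error, because $F_{jk}\in[0,1-e^{-\nu_u}]$. Each round
therefore turns an $\ell_\infty$ error $\Delta$ into at most
$\Delta/2+5M\delta$. The initial error is at most $1$, so the final error
is at most $\delta+10M\delta\le\eps e^{-\nu_u}$. Finally,
$u\mapsto-\log(1-u)$ is $e^{\nu_u}$-Lipschitz on $[0,1-e^{-\nu_u}]$.
\end{proof}

\section{Conclusions}

A random noisy-or network can be learned one disease at a time. PMI of
logarithmic order separates the diseases before any estimation of weights
begins. The nonlinearity then involves a single column, and a fixed-point
iteration undoes it.

The polynomial bounds above are large, and we make no claim that the
algorithm is practical. It would be interesting to build signatures
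adaptively, one symptom at a time, and to find out how small they can be in
QMR-DT.

\appendix

\section{The PMI of a set of symptoms}\label{s:pmi}

\begin{proof}[Proof of Proposition~\ref{prop:pmi}]
The diseases are independent, so
\[
P(U)=\E\prod_k\prod_{i\in U}(1-F_{ik})^{d_k}
=(1-\rho)^m\prod_k\Big(1+\lambda\prod_{i\in U}(1-F_{ik})\Big).
\]
Since $\lambda<1$, we may expand the logarithm:
\[
\log P(U)=m\log(1-\rho)
+\lambda\sum_k\sum_{l\ge1}\frac{(-\lambda)^{l-1}}{l}
\prod_{i\in U}(1-F_{ik})^l .
\]
Take the alternating sum over $U\subseteq S$, using
$\sum_{U\subseteq S}(-1)^{|U|}\prod_{i\in U}q_i=\prod_{i\in S}(1-q_i)$. The
constant term cancels, and the last product becomes
\[
\prod_{i\in S}\big(1-(1-F_{ik})^l\big)
=\prod_{i\in S}\Big(F_{ik}\sum_{a=0}^{l-1}(1-F_{ik})^a\Big).
\]
This is the stated formula.

The term $l=1$ of $h_S$ equals $1$. On $[0,1]$ the function
$u\mapsto\sum_{a<l}(1-u)^a$ takes values in $[0,l]$, and its derivative is
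at most $l^2$ in absolute value. So for $l\ge2$, both the absolute value of
the $l$th term of $h_S$ and the $\ell_1$ norm of its gradient are at most
\[
(r+1)\,l^{r+1}\lambda^{l-1}\le\big((r+1)2^{r+1}\lambda\big)^{l-1}
\le(3^{r+1}\lambda)^{l-1}\le11^{-(l-1)} .
\]
Here we used $l\le2^{l-1}$, then $r+1\le(3/2)^{r+1}$, then
$3^r\rho\le1/40$. These bounds sum to $1/10$.
\end{proof}

\section{Combinatorial properties of the random model}\label{s:random}

Assume the hypotheses of Theorem~\ref{thm:random}. We may suppose $n>5$,
and then $n\ge C\log n$ makes $n$ as large as we wish. Let $r$ be the least
positive integer with $mp^r\le1/2$, and set
\[
\alpha=\nu_l/2\le1/2,\qquad b=\lceil8r/(\alpha p)\rceil,\qquad
t=\lceil8\log n\rceil .
\]
Fix $2t$ disjoint \emph{blocks} of $b$ symptoms each. Let $\cL$ consist of
all $r$-element sets contained in a block, and let $B$ be the set of
symptoms outside the blocks.

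The blocks use $2tb=O(r\log n/p)$ symptoms, which is at most $n/2$. Indeed,
if $p\le n^{-1/2}$ then $r\le3$, and the claim follows from
$np\ge C\log n$. Otherwise $2tb=O(\sqrt n\log^2n)$. Thus $|B|\ge n/2$, and
\begin{equation}\label{eq:list}
|\cL|\le2t\,(eb/r)^r\le n\big(25/(\alpha p)\big)^r .
\end{equation}

\begin{lemma}\label{lem:random}
With probability at least $1-4/n$, Conditions 1--3 hold with
$\beta=e^{-r}/n$.
\end{lemma}

\begin{proof}
If $1-e^{-w}<\alpha$, then $w<1$, and so $1-e^{-w^2}<\alpha$ too. Hence
\eqref{eq:D} gives
$2\alpha\le\E_{\cD}[1-e^{-w^2}]\le\alpha+\Pr_{\cD}[1-e^{-w}\ge\alpha]$. It
follows that
\begin{equation}\label{eq:strong}
\Pr[F_{ik}\ge\alpha]\ge\alpha p,\qquad\text{while}\qquad\Pr[F_{ik}>0]\le p .
\end{equation}

\emph{Condition 1.} Fix a disease $k$ and a block. The number $X$ of
symptoms in the block with $F_{ik}\ge\alpha$ is binomial with mean at least
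$8r$. By Chebyshev's inequality, $\Pr[X<r]\le4/\E X\le1/2$. If $X\ge r$,
take the first $r$ such symptoms. The other columns are independent of this
choice, so the set has a second common parent with probability at most
$mp^r\le1/2$. Thus each block contains a signature of $k$ with probability
at least $1/4$, independently of the other blocks. The first $t$ blocks all
fail with probability at most $e^{-t/4}\le n^{-2}$, and so do the last $t$.
Over all $k$, the failure probability is at most $2/n$.

\emph{Condition 2.} A given ordered pair $(k,k')$ fails with probability at
most $(1-\frac23\alpha p)^{n/2}\le n^{-3}$. There are at most $n^2$ pairs.

\emph{Condition 3.} If $r\ge2$, minimality gives $mp^{r-1}>1/2$, and so
$3^{r-2}\le p^{2-r}<2mp$. In every case,
\[
3^r\rho\le\max(3\rho,\,18\rho pm)\le18c<1/40 .
\]
The number $Y$ of parents of a symptom has
$\E e^{Y}\le(1+(e-1)p)^m\le e^{2mp}$. By Markov's inequality and a union
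bound, with probability at least $1-1/n$ no symptom has more than
$2mp+2\log n$ parents. The symptoms in $U$ are absent whenever all their
parents are. Since $1-\rho\ge e^{-2\rho}$, for $|U|\le r+1$ we get
\[
P(U)\ge\exp\big(-4\rho(r+1)(mp+\log n)\big)\ge e^{-r}/n .
\]
The last step uses $\rho pm\le c$ and $\rho(r+1)\le3^r\rho\le1/40$.
\end{proof}

\section{Sample complexity}\label{s:sample}

\begin{lemma}\label{lem:sample}
Under Condition 3 and \eqref{eq:N}, the sample is good with probability at
least $1-1/n$.
\end{lemma}

\begin{proof}
Step 1 uses the frequencies of at most $2^{r+1}n|\cL|$ fixed events. By
Hoeffding's inequality, each is off by more than $\xi$ with probability at
most $2e^{-2N\xi^2}$. So with probability at least $1-1/n$ none is. Since
$\xi\le\beta/2$, each logarithm is then off by at most $2\xi/\beta$, and
each value of $\wh K$ by at most
\[
\frac{2^{r+2}\xi}{\beta\lambda}\le\zeta:=\frac{\delta\alpha^r}{6}.
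\]
A signature has $K(S)\ge0.9\alpha^r$ by Proposition~\ref{prop:pmi}, so it is
live. A live set has $K(S)\ge\alpha^r/2-\zeta>0$. For such a set,
$v=K(S+j)/K(S)$ lies in $[0,2]$ by \eqref{eq:ratio}, and therefore
\[
|y^S_j-v|=\frac{|\wh K(S+j)-v\wh K(S)|}{\wh K(S)}
\le\frac{3\zeta}{\alpha^r/2}=\delta .\qedhere
\]
\end{proof}

\section{Proof of Theorems~\ref{thm:random} and~\ref{thm:det}}\label{s:final}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Correctness follows from Lemma~\ref{lem:sample} and
Propositions~\ref{prop:groups} and~\ref{prop:bias}. Each step takes time
polynomial in $N$, $n$, $|\cL|$, $2^r$ and $\log(1/\delta)$, and the last
two are at most $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Lemma~\ref{lem:random} and Theorem~\ref{thm:det} give the entrywise bound
with probability at least $1-5/n$. To bound the cost, put
$Q=(\alpha p)^{-r}$. Since $\alpha p\le1/6$, \eqref{eq:list} gives
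$|\cL|\le nQ^3$. Also $e^r\le Q$ and $(2/\alpha)^r\le Q$, so
$1/\xi\le24nQ^2/(\rho\delta)$. The samples and time are thus bounded by a
polynomial of absolute degree in $n$, $1/\rho$, $1/\eps$ and $Q$. By
minimality of $r$ we have $p^{-r}\le2m/p\le2n^2$, and hence
\begin{equation}\label{eq:Q}
Q\le(2n^2)^{1+\log(1/\alpha)/\log(1/p)}\le(2n^2)^{1+\log(1/\alpha)}
=\poly(n).
\end{equation}
Finally, $\eps=\rho p\sqrt m$ is at most $1$, and with this choice each
column has $\ell_2$ error at most $\eps\sqrt n=\rho\sqrt{mp}\,\sqrt{pn}$.
\end{proof}

\section{Further comparison with the tensor method}

The proof of Theorem~\ref{thm:random} is complete, and does not use this
appendix.

\subsection{The degree of the polynomial}

By \eqref{eq:Q}, the degree of our polynomial is an absolute constant when
$p\le\alpha$. For $\alpha<p\le1/3$ it depends on the constant $\nu_l$, which
is not the case for the tensor method. This dependence can be removed,
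because in that range clustering by inner products, as in \cite{AGM14}, is
enough.

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm:random}, entrywise error $\eps$ is
achievable with probability $1-O(1/n)$ using $O((n/(\rho\eps))^{A})$ samples
and time, where $A$ is an absolute constant.
\end{proposition}

\begin{proof}
Algorithm~\ref{alg:main} suffices if $p\le\alpha$. It also suffices if
$1/(\rho\eps)\ge e^{\sqrt n}$, since then $Q=O(1/(\rho\eps))$. Otherwise
draw $N=\lceil C'\log n/(\rho\eps^2)\rceil=e^{O(\sqrt n)}$ samples, for a
large constant $C'$. Since $\rho m\le c/\alpha$, a sample has disease $k$
and no other with probability $\rho(1-\rho)^{m-1}=\Omega(\rho)$. Given $W$,
such samples are independent with mean $F_k$. By the Chernoff--Hoeffding
bounds, with probability $1-O(1/n)$ their average is entrywise within
$\eps e^{-\nu_u}$ of $F_k$, for every $k$. Clipping and taking logarithms
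then gives $W_k$ to within $\eps$. It remains to identify these samples.

Let $\mu=\E F_{ik}$. By \eqref{eq:strong}, $\alpha^3\le\mu\le1/3$, and by
Cauchy--Schwarz $\E F_{ik}^2\ge\mu^2/p\ge3\mu^2$. Condition on the disease
vectors of all samples, but not on $W$. The $n$ coordinates are then
independent. By Hoeffding's inequality, with probability
$1-O(N^2e^{-\Omega(n)})$, every $|s|/n$ and every $\langle s,s'\rangle/n$
is within $\mu^2/100$ of its mean, where $|s|$ counts the ones in $s$.

A sample with no disease is zero. The mean of $|s|/n$ is $\mu$ for one
disease, and at least $2\mu-\mu^2\ge5\mu/3$ for more. So the samples with
one disease are the nonzero ones for which $|s|$ is at most $4/3$ times its
least nonzero value. For two of these, the mean of $\langle s,s'\rangle/n$
is $\mu^2$ if the diseases differ and at least $3\mu^2$ if they agree. So
they agree exactly when $n\langle s,s'\rangle\ge2|s||s'|$.
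\end{proof}

\subsection{Unknown density}

The list $\cL$ was built using $p$, but a rough estimate from the data will
do if $c$ is reduced by a factor $\alpha^2/27$. By \eqref{eq:strong},
$\mu=\E F_{ik}$ lies in $[\alpha^2p,p]$. By Proposition~\ref{prop:pmi},
$\sum_iK(\{i\})$ is within ten percent of $\sum_{i,k}F_{ik}$, which by the
Chernoff bound is within a factor $2$ of $mn\mu$ with high probability.
Estimating each $K(\{i\})$ as in Lemma~\ref{lem:sample} thus gives
$\wh\mu\in[\mu/3,3\mu]$. Round $\min(1/3,\,3\wh\mu/\alpha^2)$ up to a power
of $1/3$, and call the result $p'$. Then $p\le p'\le27p/\alpha^2$. After
adding an atom at zero to $\cD$, the law of $W$ is an instance of the model
with parameters $p'$ and $\nu_l\alpha^2/27$. Now apply
Theorem~\ref{thm:random}, with a union bound over the $O(1)$ possible values
of $p'$.

\subsection{The spectral hypotheses}\label{s:spectral}

The deterministic statement \cite[Theorem 3.3]{AGMR} has no counterpart of
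our bound $P(U)\ge\beta$. The following example shows that it needs one.
Give each disease $m$ private symptoms of weight $1$. Add $m$ shared
symptoms, each joined to every disease with weight $w\in\{1,2\}$. Then
$n=m(m+1)$, and each column has $pn$ nonzero entries for $p=2/(m+1)$. Take
$\rho=m^{-1/2}$, so that $\rho pm\to0$.

Both networks satisfy the hypotheses of that theorem. The private symptoms
give $\sigma_{\min}^2=\Omega(m)=\Omega(np)$ for $F$, and with high
probability for a random third of its rows. Every row is repeated $m$
times, so its leverage is at most $1/m\le2m/n$, and $F$ is $2$-incoherent.
Let $G=1-\exp(-lW)$ entrywise, with $l\in\{2,3,4\}$. For any $x\in\R^n$,
the vector $G^\top x$ is a combination, with bounded coefficients, of
$F^\top x$ and the vector of sums of $x$ over the private blocks. Hence
$\|G^\top x\|^2=O(\|F^\top x\|^2+m\|x\|^2)$, which is spectral boundedness
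with $\tau=O(1)$.

The promised error per column is
$\widetilde O(\rho\sqrt{mp}\,\tau^{3/2}\sqrt{np})=\widetilde O(1)$, whereas
the columns of the two networks are at least $\sqrt m$ apart. Yet in both
networks a sample has every shared symptom present with probability
$1-e^{-\Omega(\sqrt m)}$, and the private symptoms have the same law.
Polynomially many samples cannot tell the networks apart. The random model
is not affected, by Lemma~\ref{lem:random}.

\end{document}
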